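\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ba}{\bm a}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbf H}
\newcommand{\vv}{\mathbf v}
\newcommand{\ee}{\mathbf e}

\title{A Short Analysis of Oblivious Common-Reward Multi-Player Bandits:
Exponential Tilting, Stationarity, and Certified Global Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorems of Li, Lai, and Wang for the \emph{oblivious common-reward multi-player multi-armed bandit} (OC-MPMAB), in which independent softmax learners share one scalar reward. We make three contributions. First, we bound from below the probability of each joint action after an arbitrary change of preferences, using only Jensen's inequality, $\cosh z\le e^{z^2/2}$, and $e^z\ge1+z$. Averaging this bound replaces the gradient computation, the Hessian estimate, and the Taylor expansion of the original proof. Second, we deduce the certified rate and pseudo-regret theorem and the stationarity theorem in a few lines each. Both hold with the constant $2$ in place of the smoothness constant $2d$, where $d$ is the total number of arms. Third, and separately, we reprove the coordination-trap results without the theory of asymptotic pseudotrajectories.
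\end{abstract}

\section{Introduction}

The gradient bandit algorithm adjusts a softmax policy from sampled rewards \citep{williams1992}. Its convergence is usually proved by showing that the expected reward is smooth and then applying the theory of stochastic gradient ascent \citep{mei2020,mei2023}.

\citet{li2026} carry out this program for OC-MPMAB, where several players run the algorithm on a common reward without knowing of one another. Their Theorem~1 gives finite-time stationarity for every reward table. Their Theorem~2 bounds the optimality gap and the pseudo-regret under two certificates. The proofs differentiate the objective to identify the mean update, differentiate again to bound each Hessian entry, pass to the spectral norm through the Frobenius norm, and apply Taylor's theorem.

These steps can be avoided. Changing the preferences tilts each softmax policy exponentially, and the normalizer of the tilt can be bounded in one line. The resulting lower bound on each action probability can be averaged against the rewards, because they are nonnegative. The step from probabilities to rewards goes back to \citet{dayan1997} and \citet{leroux2016}. The final summations are standard, and are in substance those of \citet{li2026}.

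Our contributions are the following.
\begin{itemize}
\item We prove a pointwise tilting inequality for product policies (Lemma~\ref{lem:tilt}). It yields the one-step progress bound without any differentiation, and the gradient identity comes out as a consequence.
\item We derive both theorems of \citet{li2026} at full strength, with a dimension-free constant (Theorems~\ref{thm:stat} and~\ref{thm:rate}). For sparse coordination tables, the same argument certifies every stepsize in $(0,1)$, whereas the earlier range is exponentially small in the number of players.
\item We reprove their trapping results with one Lyapunov function and one maximal inequality (Proposition~\ref{prop:trap}). Neither theorem depends on this part.
\end{itemize}

\noindent\textbf{Notation.} A joint action is written $\ba=(A_1,\ldots,A_N)$, and $\ba_{-i}$ omits player $i$. A product policy $\pi=(\pi_1,\ldots,\pi_N)$ gives it probability $\pi(\ba)=\prod_i\pi_i(A_i)$. The unit vector of arm $x$ is $\ee_x$, and $\|\cdot\|$ is the Euclidean norm.

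\section{OC-MPMAB Model}

\subsection{System Model}

We use the model of \citet{li2026}. Player $i\in\{1,\ldots,N\}$ has a set $\A_i$ of $K_i$ arms. Put $\A=\prod_i\A_i$, $d=\sum_iK_i$, and $K_{\max}=\max_iK_i$. In round $t$ the players choose a joint action $\ba_t$, and all of them receive the same reward $R_t\in[0,1]$. A fixed table $r:\A\to[0,1]$ satisfies $\E[R_t\mid\F_t,\ba_t]=r(\ba_t)$, where $\F_t$ is the history before round $t$. We abbreviate $\E[\,\cdot\mid\F_t]$ to $\E_t$ and set $J^\star=\max_{\ba}r(\ba)$.

\subsection{Local Gradient Bandit Update}

A preference vector $\HH=(H_i(x))\in\R^d$ defines the product policy $\pi_{\HH}$ with factors $\pi_i(x)\propto e^{H_i(x)}$. The score of a joint action under a product policy $\pi$ is
\[
S_\pi(\ba)=(\ee_{A_1}-\pi_1,\ldots,\ee_{A_N}-\pi_N)\in\R^d .
\]
Its coordinates lie in $[-1,1]$. Since $\|\ee_x-\pi_i\|^2\le1+\|\pi_i\|^2\le2$, we also have $\|S_\pi(\ba)\|^2\le2N$.

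Starting from $\HH_1=0$, the players draw $\ba_t$ from $\pi^t=\pi_{\HH_t}$ and update
\begin{equation}\label{eq:update}
\HH_{t+1}=\HH_t+\gamma_t\mathbf g_t,\qquad \mathbf g_t=R_t\,S_{\pi^t}(\ba_t),
\end{equation}
with deterministic stepsizes $\gamma_t\ge0$. Write $\Gamma_T=\sum_{t=1}^T\gamma_t$. The analysis involves three averages over $\ba\sim\pi$:
\[
J(\pi)=\E[r(\ba)],\qquad
\G(\pi)=\E[r(\ba)S_\pi(\ba)],\qquad
\V(\pi)=\E\bigl[r(\ba)\|S_\pi(\ba)\|^2\bigr].
\]
In coordinates, $\G_{i,x}(\pi)=\pi_i(x)(Q_i^\pi(x)-J(\pi))$ with $Q_i^\pi(x)=\E[r(x,\ba_{-i})]$, which is how \citet{li2026} define $\G$. We write $J(\HH)$ for $J(\pi_{\HH})$. The gap, its mean, and the regret are
\[
D_t=J^\star-J(\pi^t),\qquad d_t=\E[D_t],\qquad
\operatorname{Reg}(T)=\sum_{t=1}^T\bigl(J^\star-r(\ba_t)\bigr).
\]

\section{Product-Policy Tilting Inequality}

Adding $\vv=(v_1,\ldots,v_N)\in\R^d$ to the preferences replaces each $\pi_i$ by its exponential tilt
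\begin{equation}\label{eq:tilt}
\pi_i'(x)=\pi_i(x)\,\frac{e^{v_i(x)}}{Z_i},\qquad Z_i=\sum_y\pi_i(y)e^{v_i(y)} .
\end{equation}
Both theorems are consequences of this formula.

\begin{lemma}[Tilting inequality]\label{lem:tilt}
Let $\HH,\vv\in\R^d$ and $\pi=\pi_{\HH}$. For every joint action $\ba$,
\[
\pi_{\HH+\vv}(\ba)\ge\pi(\ba)\bigl(1+\langle\vv,S_\pi(\ba)\rangle-\|\vv\|^2\bigr).
\]
\end{lemma}

\begin{proof}
Draw $X,Y$ independently from $\pi_i$. The variable $U=v_i(X)-v_i(Y)$ is symmetric and satisfies $U^2\le2\|v_i\|^2$. By Jensen's inequality and $\cosh z\le e^{z^2/2}$,
\[
Z_i\,e^{-\langle v_i,\pi_i\rangle}\le\E[e^{v_i(X)}]\,\E[e^{-v_i(Y)}]=\E[e^U]=\E[\cosh U]\le e^{\|v_i\|^2}.
\]
So \eqref{eq:tilt} gives $\pi_i'(A_i)\ge\pi_i(A_i)\exp\bigl(\langle v_i,\ee_{A_i}-\pi_i\rangle-\|v_i\|^2\bigr)$. Multiply over $i$ and use $e^z\ge1+z$.
\end{proof}

Averaging the lemma against the reward table gives the progress made in one round.

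\begin{proposition}[One-step progress]\label{prop:step}
For every $t\ge1$,
\begin{equation}\label{eq:step}
\E_t[D_{t+1}]\le D_t-\gamma_t\|\G(\pi^t)\|^2+\gamma_t^2\,J(\pi^t)\,\V(\pi^t).
\end{equation}
\end{proposition}

\begin{proof}
Multiply Lemma~\ref{lem:tilt} by $r(\ba)\ge0$ and sum over $\ba$ to get
\begin{equation}\label{eq:minorant}
J(\HH+\vv)\ge J(\HH)+\langle\vv,\G(\pi_{\HH})\rangle-J(\HH)\|\vv\|^2 .
\end{equation}
Take $\HH=\HH_t$ and $\vv=\gamma_t\mathbf g_t$. By definition $\E_t[\mathbf g_t]=\G(\pi^t)$, and $R_t^2\le R_t$ gives $\E_t\|\mathbf g_t\|^2\le\V(\pi^t)$.
\end{proof}

\noindent\textbf{The gradient identity.} The two sides of \eqref{eq:minorant} are differentiable in $\vv$ and touch at $\vv=0$, so their gradients agree there. Hence
\begin{equation}\label{eq:grad}
\nabla J(\HH)=\G(\pi_{\HH}),
\end{equation}
and $\mathbf g_t$ is an unbiased gradient estimator, as stated in Proposition~1 of \citet{li2026}. We need \eqref{eq:grad} to phrase Theorem~\ref{thm:stat} in terms of $\nabla J$. Theorem~\ref{thm:rate} does not use it.

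\section{Finite-Time Stationarity}

From now on, $L$ is any real number with $L\ge2$. The choice $L=2d$ gives the theorems of \citet{li2026} exactly, and the choice $L=2$ strengthens them.

\begin{theorem}[Finite-time stationarity]\label{thm:stat}
If $\Gamma_T>0$, then
\[
\min_{1\le t\le T}\E\|\nabla J(\HH_t)\|^2
\le\frac1{\Gamma_T}\sum_{t=1}^T\gamma_t\,\E\|\nabla J(\HH_t)\|^2
\le\frac{D_1+LN\sum_{t=1}^T\gamma_t^2}{\Gamma_T}.
\]
For $\gamma_t=\eta>0$ the right side is $D_1/(\eta T)+LN\eta$. If $D_1>0$ and $\eta=\sqrt{D_1/(LNT)}$, it equals $2\sqrt{LND_1/T}\le2\sqrt{LN/T}$. If $D_1=0$, all the gradients vanish.
\end{theorem}

\begin{proof}
In \eqref{eq:step} we have $J\V\le2N\le LN$. Take expectations, sum over $t\le T$, and use $d_{T+1}\ge0$ and \eqref{eq:grad}. This proves the second inequality. The first compares a minimum with a weighted average, and the constant-stepsize claims follow by substitution. If $D_1=0$, then $r$ is constant because $\pi^1$ has full support, so $J$ is constant.
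\end{proof}

\section{Certified Global Convergence}

We first recall why global optimality needs assumptions. We then state the two certificates and prove the main theorem.

\subsection{Why Certificates Are Needed}

Call $B=B_1\times\cdots\times B_N$, with $\emptyset\ne B_i\subseteq\A_i$, an \emph{attracting block} if two conditions hold:
\begin{itemize}
\item for each $i$, all arms of $B_i$ have the same reward against every $\ba_{-i}$;
\item any one player who moves the joint action out of $B$ strictly lowers $r$.
\end{itemize}
Such a block may be suboptimal. \citet{li2026} study two examples. One is a single joint action that strictly beats all its unilateral deviations. The other is $B=\{0,1\}^2$ in the two-player table
\begin{equation}\label{eq:table}
\begin{array}{c|ccc}
&0&1&2\\\hline
0&0.9&0.9&0\\
1&0.9&0.9&0\\
2&0&0&1
\end{array}
\end{equation}
Put $q_i=\pi_i(\A_i\setminus B_i)$ and $W(\pi)=\sum_iq_i$. Let $\mathcal B$ be the set of product policies from which $W\to0$ under the policy flow induced by $\dot{\HH}=\nabla J(\HH)$.

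\begin{proposition}[Trapping]\label{prop:trap}
For an attracting block, $\mathcal B$ is a relatively open neighborhood of $\{W=0\}$. For each compact $\mathcal K\subset\mathcal B$ there is $C_{\mathcal K}<\infty$ with the following property. If \eqref{eq:update} is started from any finite preferences with $\pi^1\in\mathcal K$, and $\sum_t\gamma_t=\infty$, then
\[
\Pr\{W(\pi^t)\to0\}\ge1-C_{\mathcal K}\sum_t\gamma_t^2 .
\]
For table \eqref{eq:table}, the region $q_1,q_2<9/19$ is forward invariant under the flow and lies in $\mathcal B$.
\end{proposition}

The proof is in Appendix~\ref{app:trap}. For $\gamma_t=\alpha/(t+t_0)$ with $t_0>0$, the bound is at least $1-C_{\mathcal K}\alpha^2/t_0$. This recovers Propositions~2 and~3 of \citet{li2026}. Their default-initialization result is the case where $t_0=1$ and $\mathcal K$ consists of the uniform policy.

\subsection{The Two Certificates}

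Fix an optimal joint action $\ba^\star$. Let $\Pi_\star(c)$ be the set of product policies with $\pi_i(A_i^\star)\ge c$ for all $i$. Let $\Pi_{\rm all}(c)\subseteq\Pi_\star(c)$ be the set with $\pi_i(x)\ge c$ for all $i$ and $x$. The certificates of \citet{li2026} are the best constants in two inequalities:
\begin{align*}
\lambda_\star(c)&=\sup\bigl\{\lambda\ge0:\ \|\G\|^2\ge\lambda\,(J^\star-J)^2\text{ on }\Pi_\star(c)\bigr\},\\
M_{\rm all}(c)&=\inf\bigl\{M\ge0:\ \V\le M\|\G\|^2\text{ on }\Pi_{\rm all}(c)\bigr\},
\end{align*}
where $\inf\emptyset=\infty$. This agrees with their definitions by ratios, including their conventions at policies with $\G=0$.

\subsection{Global Rate and Regret}

The second certificate absorbs the last term of \eqref{eq:step}, and the first turns the remaining term into a decrease of the gap.

\begin{theorem}[Certified rate and pseudo-regret]\label{thm:rate}
Fix $T$, and let $c_T=e^{-2\Gamma_T}/K_{\max}$, $\lambda_T=\lambda_\star(c_T)$, and $M_T=M_{\rm all}(c_T)$. Suppose that $D_1>0$, $\lambda_T>0$, $0<M_T<\infty$, and $0\le\gamma_t\le1/(LM_T)$ for $t\le T$. Put $\rho_t=\gamma_t(1-LM_T\gamma_t/2)$. Then
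\[
d_t\le\frac1{D_1^{-1}+\lambda_T\sum_{s<t}\rho_s}\quad(t\le T+1),
\qquad
\E[\operatorname{Reg}(T)]\le\sum_{t=1}^T\frac1{D_1^{-1}+\lambda_T\sum_{s<t}\rho_s}.
\]
\end{theorem}

\begin{proof}
The coordinates of $\gamma_t\mathbf g_t$ lie in $[-\gamma_t,\gamma_t]$. By \eqref{eq:tilt}, round $t$ therefore multiplies each arm probability by at least $e^{-2\gamma_t}$. Since $\pi^1$ is uniform, $\pi^t\in\Pi_{\rm all}(c_T)$ for $t\le T$, and both certificates apply. As $J\le1\le L/2$ and $\rho_t\ge0$, inequality \eqref{eq:step} gives
\[
\E_t[D_{t+1}]\le D_t-\rho_t\|\G(\pi^t)\|^2\le D_t-\lambda_T\rho_tD_t^2 .
\]
Taking expectations and using $\E[D_t^2]\ge d_t^2$,
\[
d_{t+1}\le d_t-\lambda_T\rho_td_t^2\le\frac{d_t}{1+\lambda_T\rho_td_t}.
\]
The last expression increases with $d_t\ge0$, and at $d_t=1/u$ it equals $1/(u+\lambda_T\rho_t)$. The gap bound follows by induction from $d_1=D_1$. The regret bound follows from $\E[J^\star-r(\ba_t)]=d_t$.
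\end{proof}

For a constant stepsize $\eta>0$, put $\beta=\lambda_T\eta(1-LM_T\eta/2)$. Comparing the sum with an integral gives
\begin{equation}\label{eq:rates}
d_t\le\frac1{D_1^{-1}+\beta(t-1)},\qquad
\E[\operatorname{Reg}(T)]\le D_1+\frac{\log\bigl(1+\beta D_1(T-1)\bigr)}{\beta}.
\end{equation}
The proof applies unchanged to certificates computed on any deterministic region that contains the iterates. When $\beta$ does not depend on $T$, the rates are $O(1/t)$ and $O(\log T)$.

\subsection{An Explicit Class}

So far we have bounded the factor $J(\pi^t)$ in \eqref{eq:step} by $1$. For sparse tables, this factor exactly cancels the ratio of noise to signal.

\begin{corollary}[Sparse coordination]
Suppose that $|\A|>1$, $r(\ba^\star)>0$, and $r(\ba)=0$ for $\ba\ne\ba^\star$. For every constant stepsize $\eta\in(0,1)$, the bounds \eqref{eq:rates} hold for all $t$ and $T$ with $\beta=\eta(1-\eta)/(N|\A|^2)$.
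\end{corollary}

\begin{proof}
Write $p=\pi(\ba^\star)$ and $S=S_\pi(\ba^\star)$. Then $J=J^\star p$, $\G=JS$, and $\V=J\|S\|^2$. Thus $J\V=\|\G\|^2$, and \eqref{eq:step} reads $\E_t[D_{t+1}]\le D_t-\eta(1-\eta)\|\G(\pi^t)\|^2$.

Almost surely, the preferences change only when $\ba^\star$ is played. Each $A_i^\star$ therefore keeps the largest preference, and $p\ge1/|\A|$ along the trajectory. Also $\|S\|^2\ge\sum_i(1-\pi_i(A_i^\star))^2\ge(1-p)^2/N$. Hence $\|\G(\pi^t)\|^2\ge D_t^2/(N|\A|^2)$, and we finish as in Theorem~\ref{thm:rate}.
\end{proof}

Corollary~1 of \citet{li2026} requires $\eta\le J^\star/(2dK_{\max}^N)$. Their sparse experiments use $\eta=0.2$, which is outside that range but inside ours.

\section{Related Work}

\textbf{Smoothness-based analyses.} The model, the certificates, and the statements reproved here are due to \citet{li2026}. Unbiasedness of score updates under a shared reward is classical \citep{williams1992}. The telescoping in Theorem~\ref{thm:stat} is the usual one for nonconvex stochastic gradient methods \citep{ghadimi2013}, and the recursion in Theorem~\ref{thm:rate} is used for softmax policies by \citet{mei2020,mei2023}. \citet{zhang2022} treat exact softmax gradient play in potential games. These works obtain one-step progress from smoothness of the objective, which is the step that Lemma~\ref{lem:tilt} replaces.

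\medskip\noindent
\textbf{Likelihood-ratio lower bounds.} The ingredients of Lemma~\ref{lem:tilt} are known. Bounding a nonnegative expected reward through $z\ge1+\log z$ is the idea of \citet{dayan1997} and \citet{leroux2016}. Quadratic bounds on the log-normalizer are due to \citet{hoeffding1963} and \citet{bohning1992}, and our symmetrization is a textbook route to Hoeffding's lemma with a weaker constant. Closest in method, \citet{wang2026} combine the logarithmic lower bound with smoothness of the resulting surrogate, for one player and exact gradients. \citet{suk2025} use likelihood ratios for binary rewards, assuming a Lipschitz score. \citet{liu2024} avoid smoothness through a sign argument for exact single-agent gradients. We combine the classical bounds pointwise, so that they multiply across players and apply to an arbitrary sampled step.

\medskip\noindent
\textbf{Lock-in probabilities.} Lock-in estimates for stochastic approximation are well developed \citep{borkar2002,kamal2010}. \citet{li2026} obtain theirs by tracking the flow and invoking the attractor theory of \citet{benaim1999}. We instead compose a local Lyapunov function with the flow, a familiar device in stability theory, so that no tracking estimate is needed.

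\section{Conclusion}

This paper reduces the convergence theory of OC-MPMAB to the formula for an exponentially tilted policy. First, a one-line bound on the normalizer gives the progress per round and the gradient identity. Second, the stationarity and certified-rate theorems follow with a dimension-free constant, and sparse tables admit every stepsize below one. Third, the complementary trapping results follow from a single Lyapunov estimate.

\begin{thebibliography}{99}
\bibitem[Bena\"im(1999)]{benaim1999} M. Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1--68, 1999.
\bibitem[B\"ohning(1992)]{bohning1992} D. B\"ohning. Multinomial logistic regression algorithm. \emph{Annals of the Institute of Statistical Mathematics}, 44:197--200, 1992.
\bibitem[Borkar(2002)]{borkar2002} V. S. Borkar. On the lock-in probability of stochastic approximation. \emph{Combinatorics, Probability and Computing}, 11:11--20, 2002.
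\bibitem[Dayan and Hinton(1997)]{dayan1997} P. Dayan and G. E. Hinton. Using expectation-maximization for reinforcement learning. \emph{Neural Computation}, 9:271--278, 1997.
\bibitem[Ghadimi and Lan(2013)]{ghadimi2013} S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23:2341--2368, 2013.
\bibitem[Hoeffding(1963)]{hoeffding1963} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\bibitem[Kamal(2010)]{kamal2010} S. Kamal. On the convergence, lock-in probability and sample complexity of stochastic approximation. arXiv:1007.4684, 2010.
\bibitem[Le Roux(2016)]{leroux2016} N. Le Roux. Efficient iterative policy optimization. arXiv:1612.08967, 2016.
\bibitem[Li et al.(2026)]{li2026} M. Li, W. Lai, and H. Wang. Characterizing oblivious common-reward multi-player bandits: Universal stationarity, coordination traps, and certified global rates. arXiv:2610.29673, 2026.
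\bibitem[Liu et al.(2024)]{liu2024} J. Liu, W. Li, and K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.
\bibitem[Mei et al.(2020)]{mei2020} J. Mei, C. Xiao, C. Szepesv\'ari, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. \emph{ICML}, 2020.
\bibitem[Mei et al.(2023)]{mei2023} J. Mei, Z. Zhong, B. Dai, A. Agarwal, C. Szepesv\'ari, and D. Schuurmans. Stochastic gradient succeeds for bandits. \emph{ICML}, 2023.
\bibitem[Suk and Duan(2025)]{suk2025} J. Suk and Y. Duan. On the optimization dynamics of RLVR: Gradient gap and step size thresholds. arXiv:2510.08539, 2025.
\bibitem[Wang et al.(2026)]{wang2026} Z. Wang, Y. Chen, Y. Li, and B. Ding. Fine-tuning on self-generated and reward-weighted data: Learning dynamics, convergence rates, and benefits of off-policyness. arXiv:2609.36945, 2026.
\bibitem[Williams(1992)]{williams1992} R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8:229--256, 1992.
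\bibitem[Zhang et al.(2022)]{zhang2022} R. Zhang, J. Mei, B. Dai, D. Schuurmans, and N. Li. On the global convergence rates of decentralized softmax gradient play in Markov potential games. arXiv:2202.00872, 2022.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:trap}}\label{app:trap}

This appendix is not used for Theorems~\ref{thm:stat} and~\ref{thm:rate}. It relies on two textbook facts. The flow of a smooth vector field depends smoothly on the initial point. A martingale with $Y_1=0$ and $\sup_t\E[Y_t^2]\le V<\infty$ converges almost surely and satisfies $\Pr\{\sup_t|Y_t|>\varepsilon\}\le V/\varepsilon^2$.

\begin{proof}
By \eqref{eq:grad} and the chain rule, the policy flow $\Phi_s$ solves the polynomial system
\[
\dot\pi_i(x)=\pi_i(x)\Bigl(\G_{i,x}-\sum_y\pi_i(y)\G_{i,y}\Bigr).
\]
It preserves the compact set of product policies and the support of each $\pi_i$. A dot denotes differentiation along this flow.

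\emph{The basin.} Suppose that at some policy $q_i\le1/2$ and $Q_i^\pi(x)\le J(\pi)-\kappa$ for all $x\notin B_i$, where $\kappa>0$. Then $\G_{i,x}\le-\kappa\pi_i(x)$ outside $B_i$. The $\G_{i,x}$ sum to zero and $Q_i^\pi$ is constant on $B_i$, so $\G_{i,y}\ge0$ on $B_i$. Therefore
\begin{equation}\label{eq:drift}
\dot q_i=(1-q_i)\sum_{x\notin B_i}\pi_i(x)\G_{i,x}-q_i\sum_{y\in B_i}\pi_i(y)\G_{i,y}
\le-\frac{\kappa\,q_i^2}{2K_i}.
\end{equation}
For table \eqref{eq:table} and $j\ne i$, we have $Q_i^\pi(2)-J(\pi)=(1-q_i)(1.9q_j-0.9)$. So \eqref{eq:drift} holds with a fixed $\kappa$ on each square $[0,\bar q]^2$ with $\bar q<9/19$, which proves the last claim of the proposition.

For a general attracting block, $Q_i^\pi(x)<J(\pi)$ whenever $W(\pi)=0$ and $x\notin B_i$. By compactness and \eqref{eq:drift}, there are $\delta,\mu>0$ such that $\dot W\le-\mu W^2$ on $\{W\le\delta\}$. Consequently $\mathcal B$ is the increasing union, over $s\ge0$, of the open sets $\{W\circ\Phi_s<\delta/2\}$.

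\emph{The iterates.} Choose $s$ so that one of these sets contains $\mathcal K$, and put $f=W\circ\Phi_s$. Then $f$ is smooth, $f<\delta/2$ on $\mathcal K$, and $\dot f\le-\mu f^2$ wherever $f\le\delta$. The derivatives of the softmax map are polynomials in $\pi$, so $\HH\mapsto f(\pi_{\HH})$ has bounded gradient and Hessian. Write $f_t=f(\pi^t)$. Taylor's theorem and $\E_t[\mathbf g_t]=\G(\pi^t)$ give
\begin{equation}\label{eq:lyap}
f_{t+1}\le f_t+\gamma_t\dot f(\pi^t)+\gamma_t\xi_t+b\gamma_t^2,
\qquad \xi_t=\langle\nabla_{\HH}f,\mathbf g_t-\G(\pi^t)\rangle,
\end{equation}
where $\E_t[\xi_t]=0$, $|\xi_t|\le b$, and $b>0$ depends only on $f$ and $N$.

Put $\sigma^2=\sum_t\gamma_t^2$ and $C_{\mathcal K}=\max\{4b/\delta,\,16b^2/\delta^2\}$. If $b\sigma^2>\delta/4$, the claimed bound is vacuous. Otherwise, with probability at least $1-C_{\mathcal K}\sigma^2$, the martingale $Y_t=\sum_{u<t}\gamma_u\xi_u$ converges and stays in $[-\delta/4,\delta/4]$. On this event, \eqref{eq:lyap} gives by induction on $t$
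\[
f_t+\mu\sum_{u<t}\gamma_uf_u^2\le f_1+Y_t+b\sigma^2\le\delta .
\]
The sequence $f_t-Y_t-b\sum_{u<t}\gamma_u^2$ is thus nonincreasing and bounded below, so $f_t$ converges. Its limit is $0$, because $\sum_t\gamma_tf_t^2<\infty$ and $\sum_t\gamma_t=\infty$. Every limit point $\pi$ of $(\pi^t)$ therefore has $W(\Phi_s(\pi))=0$. Since the flow preserves supports, $W(\pi)=0$. Hence $W(\pi^t)\to0$.
\end{proof}

\end{document}
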